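# What the Slack in the Perturb-Max Entropy Bound Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding an independent Gumbel variable to each label of each variable, and then maximizing, gives an upper bound $U(p)$ on the entropy $H(p)$ of a high dimensional distribution. The bound is exact for independent variables. This paper determines which kind of dependence makes it loose. If $X\sim p$ and $S_u$ contains each coordinate independently with probability $u$, then $U(p)-H(p)$ has the order of
$$\int_0^1\big(\mathbb E H(X_{S_u})-uH(X)\big)\,u^{-3/2}\,du .$$
The upper estimate holds with a universal constant. The lower estimate holds with a dimension-free constant when single-variable conditional probabilities are bounded below. For arbitrary distributions it holds up to a logarithmic factor, and some logarithmic loss is unavoidable. It follows that the bound is nearly tight only for low-information mixtures of nearly independent systems, and that the perturb-max rejection sampler takes exponential time on bounded-degree spin glasses.

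## I. Introduction

Many discrete models in vision, language and statistical physics are much easier to optimize than to sum. A graph cut finds the most likely state of a large attractive spin system, but does not report its entropy or produce a typical state. Perturb-max methods [2], [3] extract such information from an optimizer by adding noise to the potential function. The practical version attaches one Gumbel variable to each label of each variable.

Hazan, Orabona, Sarwate, Maji and Jaakkola [1] showed that the expected noise collected by the maximizer, denoted $U(p)$, is at least the entropy $H(p)$ of the maximizer's law, with equality for independent variables. They proposed $U$ as a measure of uncertainty, and built an exact rejection sampler from the same perturbations. Both uses depend on the *slack*
$$\Delta(p)=U(p)-H(p).$$
We ask what property of $p$ this slack measures.

Earlier results bound related errors in the worst case, or compare them with one another. Barvinok and Samorodnitsky [4] compare the log-cardinality of a subset of the cube with its expected maximum under logistic weights, and observe informally that the two are close for tightly packed sets. Balog et al. [5] split $\Delta$ into the error of the log-partition bound and the bias of the maximizer. Shpakova and Bach [6] compare the log-partition bound with a variational one.

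A recent line of work on majorizing measures comes closest. Liu [7] characterized optimal couplings with Gaussian noise by a rate-distortion integral, and Zadik [8] gave a Bayesian proof of the lower bound in the majorizing measure theorem. These methods now reach non-Gaussian noise [9]–[11] and information-constrained couplings [12]. They determine quantities like $U(p)$ up to a constant factor. That does not determine $\Delta(p)$: both $U(p)$ and $H(p)$ are typically of order $n$, while their difference can be $0$, or of order $\sqrt n$, or of order $n$.

In this work we characterize the difference itself. Shearer's inequality says that $\sigma(u)=\mathbb EH(X_{S_u})-uH(X)$ is nonnegative. We prove that
$$\frac{\Lambda(p)}{C\,(2+\log(1/b))^{3/2}}\;\le\;\Delta(p)\;\le\;C\,\Lambda(p),\qquad \Lambda(p)=\int_0^1\frac{\sigma(u)}{u^{3/2}}\,du .$$
Here $C$ is universal and $b$ is a lower bound on the probabilities $p(x_i\mid x_{-i})$. With no assumption on $p$, the term $2+\log(1/b)$ can be replaced by $\log(enk/\Delta(p))$, where $k$ is the number of labels (Theorem 5). No graphical structure or decay of correlations is assumed.

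Section II sets out the background. Section III relates $\sigma$ to mixtures of independent systems and proves the upper estimate. Section IV proves the lower estimate with two constructions that lose nothing on independent variables. Section V gives consequences for sampling, and examples.

## II. Perturbations, entropy and random subsets

### A. The perturb-max bound as an optimal coupling

Let $p$ be a distribution on $\mathcal X_1\times\cdots\times\mathcal X_n$, with $|\mathcal X_i|\le k$, and let $X\sim p$. Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences. Let $\xi_i(a)$, $a\in\mathcal X_i$, be independent standard exponential variables. With $c_0$ Euler's constant, the variables $\gamma_i(a)=-\log\xi_i(a)-c_0$ are zero-mean Gumbel. Write $\gamma(x)=\sum_i\gamma_i(x_i)$ and define
$$U(p)=\sup\,\mathbb E\gamma(X),\tag{1}$$
where the supremum is over all couplings of $X\sim p$ with $\gamma$.

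This is the quantity of [1], in the optimal transport form familiar from discrete choice theory [13]. Indeed, suppose $p$ is the law of $x^\gamma=\arg\max_x\{\theta(x)+\gamma(x)\}$. Every coupling has $\theta(X)+\gamma(X)\le\theta(x^\gamma)+\gamma(x^\gamma)$ and $\mathbb E\theta(X)=\mathbb E\theta(x^\gamma)$, so $U(p)=\mathbb E\gamma(x^\gamma)$. Perturbations of blocks $x_\alpha$, overlapping or not, are covered by treating each block as one variable.

We use max-stability in the following classical form.

**Lemma 1 (Exponential races).** *Let $m$ be a probability vector and $\xi$ a vector of independent standard exponentials. Put $\tau_m(\xi)=\min_a\xi(a)/m(a)$ and $R=\xi-\tau_m(\xi)m$. Then $\tau_m(\xi)$ is standard exponential and independent of $R$. The minimizing label has law $m$, and given this label the other entries of $R$ are independent standard exponentials.*

*Proof.* The probability that $a$ is the minimizer, that $\tau_m\in dt$, and that $R(a')>r(a')$ for all $a'\ne a$, is $m(a)e^{-t}dt\prod_{a'\ne a}e^{-r(a')}$. ∎

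Consequently $\phi(\gamma_i,m)=\max_a\{\gamma_i(a)+\log m(a)\}$ has mean zero for every fixed $m$. We also have
$$\gamma_i(a)\le\phi(\gamma_i,m)-\log m(a).\tag{2}$$
Taking $m$ to be the law of $X_i$ gives $U(p)\le\sum_iH(X_i)\le n\log k$.

### B. Entropies of random subsets

Let $h(u)=\mathbb EH(X_{S_u})$, where the expectation is over the set. Differentiating this polynomial gives
$$h'(u)=\sum_i\mathbb EH(X_i\mid X_{S_u\setminus i}),\qquad -h''(u)=\sum_{i\ne j}\mathbb E\,I(X_i;X_j\mid X_{S_u\setminus\{i,j\}}).\tag{3}$$
Thus $\sigma(u)=h(u)-uH(p)$ is concave and vanishes at $0$ and $1$. Besides $\Lambda(p)$ we use
$$N(p)=2\int_0^1\sigma(u)\,du=\int_0^1(1-2u)h'(u)\,du=-\int_0^1u(1-u)h''(u)\,du.\tag{4}$$
This is the neural complexity of Tononi, Sporns and Edelman [14], normalized as in [15]. By concavity and the definition of $\Lambda$, we have $\max\sigma\le N\le2\Lambda$.

### C. Divergences

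We write $D$ for relative entropy and $d^2(P,Q)=\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2$. Recall that $d$ is a metric, that $d^2$ is convex in each argument, and that $d^2\le D$.

Call $p$ *$b$-soft* if it has full support and $p(x_i\mid x_{-i})\ge b$ for all $i$ and $x$. The law of $X_i$ given any subset of the other variables is then also bounded below by $b$. To treat soft and arbitrary distributions together, fix $b\in(0,1)$ and set
$$\kappa=2+\log(1/b),\qquad \epsilon=\begin{cases}0&\text{if $p$ is $b$-soft},\\ nk\sqrt b&\text{otherwise.}\end{cases}$$
The first part of the next lemma is standard [16].

**Lemma 2.** *Let $P,Q$ be probability vectors on at most $k$ labels.*

*(i) If $Q\ge b$, then $D(P\|Q)\le\kappa\,d^2(P,Q)$.*

*(ii) If $P,Q$ are random and $\mathbb E[P\mid Q]=Q$, then $\mathbb ED(P\|Q)\le\kappa\,\mathbb Ed^2(P,Q)+k\sqrt b$.*

*Proof.* We have $z\log z-z+1\le(2+\log_+z)(\sqrt z-1)^2$. To check this, put $y=\sqrt z$. The right side minus the left vanishes at $y=1$. Its derivative is $4(y-1-y\log y)\le0$ for $y<1$, and $4(y-1-\log y)+2(y-1)^2/y\ge0$ for $y>1$.

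Write $D=\sum_a[P\log(P/Q)-P+Q](a)$ and apply this inequality to each label with $Q(a)\ge b$. This proves (i). In (ii), a label with $Q(a)<b$ contributes at most $Q(a)\log(1/Q(a))\le\sqrt b$ in expectation given $Q$. ∎

## III. Mixtures of independent systems

### A. Latent variables

For a random variable $V$ jointly distributed with $X$, the conditional total correlation is $\mathrm{TC}(X\mid V)=\sum_iH(X_i\mid V)-H(X\mid V)$. Define
$$K(u)=\inf_V\{I(X;V)+u\,\mathrm{TC}(X\mid V)\}.$$
This trades the information in a mixture against the dependence left in its components. It is a multivariate Lagrangian form of relaxed Wyner common information [17].

Conditioning on random coordinates is a known way to reduce dependence [18], [19]. Austin [20] used it to obtain mixtures whose information is bounded by the dual total correlation. We instead condition on *resampled* coordinates, which gives a bound that is tight for every distribution.

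**Theorem 1.** *We have $\sigma(u)\le K(u)$ for $0<u\le1$, and $K(u)\le7\sigma(u)$ for $0<u\le\frac12$. Moreover, some finite-valued $W$ satisfies*
$$I(X;W)+\mathrm{TC}(X\mid W)\le10N(p).\tag{5}$$

*Proof.* For any $V$ and $S$ we have $H(X_S)\le I(X;V)+\sum_{i\in S}H(X_i\mid V)$. Averaging over $S_u$ gives $h(u)\le I(X;V)+u\,\mathrm{TC}(X\mid V)+uH(p)$, which is the first claim.

Let $u\le\frac12$. Independently of $X$, choose a uniformly random partition $[n]=A\cup B$ and an independent set $S=S_{2u}$. Given $(X,A,S)$, draw $V_1$ from the conditional law of $X_{A\cap S}$ given $X_B$. Independently, draw $V_2$ from the conditional law of $X_{B\cap S}$ given $X_A$. Put $V=(A,S,V_1,V_2)$.

Given the sets, $(X_B,V_1)$ has the law of $(X_B,X_{A\cap S})$, and $V_1$ depends on $X$ only through $X_B$. By conditional independence and symmetry,
$$I(X;V)\le2\,\mathbb E\,I(X_B;X_{A\cap S})=2\big[\sigma(u)+\sigma(\tfrac12)-\sigma(\tfrac12+u)\big]\le4\sigma(u).$$
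The last step uses concavity twice: $\sigma(\frac12)-\sigma(\frac12+u)\le2u\sigma(\frac12)\le\sigma(u)$.

Given $i\in B$, the set $A\cap S$ has the law of $S_u\setminus i$, and symmetrically for $i\in A$. Hence (3) gives
$$\sum_iH(X_i\mid V)\le h'(u)=H(p)+\sigma'(u)\le H(p)+\sigma(u)/u.$$
Since $H(X\mid V)=H(p)-I(X;V)$, we obtain $\mathrm{TC}(X\mid V)\le\sigma(u)/u+4\sigma(u)$. Therefore $K(u)\le(5+4u)\sigma(u)\le7\sigma(u)$. The same construction at $u=\frac12$ gives (5). ∎

It is convenient to work with the dyadic sum $\Lambda^*(p)=\sum_{j\ge0}2^jK(4^{-j})$.

**Corollary 1.** $\frac12\Lambda(p)\le\Lambda^*(p)\le27\Lambda(p)$.

*Proof.* On $[4^{-j-1},4^{-j}]$ we have $4^ju\,\sigma(4^{-j})\le\sigma(u)\le K(4^{-j})$. So this interval contributes between $2^j\sigma(4^{-j})$ and $2^{j+1}K(4^{-j})$ to $\Lambda$. This gives the first inequality, and shows that the terms of $\Lambda^*$ with $j\ge1$ sum to at most $7\Lambda$. Finally, $K(1)\le10N\le20\Lambda$. ∎

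### B. An upper bound on the slack

The natural geometry of the centered process $m\mapsto\phi(\gamma_i,m)$ is the Hellinger distance, whatever the number of labels.

**Lemma 3.** *For fixed $m,m'$, let $F=\phi(\gamma_i,m)-\phi(\gamma_i,m')$. If $0\le\lambda\le\frac12$, then $\log\mathbb Ee^{\lambda F}\le2\lambda^2d^2(m,m')$.*

*Proof.* Let $t\ge0$. If $F>t$, the label maximizing $\gamma_i(a)+\log\max\{m(a),e^tm'(a)\}$ has $m(a)>e^tm'(a)$. The weights $\max\{m(a),e^tm'(a)\}$ sum to at least $e^t$, so Lemma 1 gives
$$\mathbb P(F>t)\le e^{-t}\sum_am(a)\mathbf 1\{m(a)>e^tm'(a)\}.$$
The function $\psi(t)=e^{\lambda t}-1-\lambda t$ satisfies $\psi'(t)\le2\lambda^2(e^{t/2}-1)$ for $t\ge0$, by convexity. Summing over labels with $m(a)>m'(a)$,
$$\mathbb E\psi(F_+)\le2\lambda^2\sum_am(a)\int_0^{\log(m(a)/m'(a))}(e^{-t/2}-e^{-t})\,dt=2\lambda^2\sum_a\big(\sqrt{m(a)}-\sqrt{m'(a)}\big)^2 .$$
The negative part of $F$ is bounded in the same way by the remaining labels. Since $\mathbb EF=0$, we get $\mathbb Ee^{\lambda F}\le1+\mathbb E\psi(|F|)\le1+2\lambda^2d^2(m,m')$. ∎

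We now chain with mutual information, as Asadi, Abbe and Verdú do [21]. The chain runs through conditional marginals, and stops once the variables are nearly independent.

**Theorem 2.** *For every $p$, $\Delta(p)\le6\Lambda^*(p)$.*

*Proof.* Fix a coupling of $X$ and $\gamma$. Take any $V_0,\dots,V_L$ with $V_L$ constant. Realize them independently of each other and of $\gamma$, given $X$. Let $M_i^j$ be the law of $X_i$ given $V_j$, and put
$$I_j=I(X;V_j),\qquad T_j=\mathrm{TC}(X\mid V_j),\qquad\Phi_j=\sum_i\phi(\gamma_i,M_i^j).$$
Then $\mathbb E\Phi_L=0$, and (2) gives $\mathbb E\gamma(X)\le H(p)+T_0+\mathbb E\Phi_0$.

We have $I(\gamma;V_j,V_{j+1})\le I(X;V_j,V_{j+1})\le I_j+I_{j+1}$. Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f$, with $P$ the law of $\gamma$ given $(V_j,V_{j+1})$ and $Q$ its unconditional law. By Lemma 3, for $0<\lambda\le\frac12$,
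$$\mathbb E[\Phi_j-\Phi_{j+1}]\le\frac{I_j+I_{j+1}}{\lambda}+2\lambda\sum_i\mathbb Ed^2(M_i^j,M_i^{j+1}).\tag{6}$$

Let $M_i'$ be the law of $X_i$ given both $V_j$ and $V_{j+1}$. Then
$$\sum_i\mathbb Ed^2(M_i',M_i^j)\le\sum_i\big[H(X_i\mid V_j)-H(X_i\mid V_j,V_{j+1})\big]\le T_j+I(X;V_{j+1}\mid V_j)\le T_j+I_{j+1}.$$
The same holds with $j$ and $j+1$ exchanged. By the triangle inequality, the sum in (6) is at most $2(T_j+T_{j+1}+I_j+I_{j+1})$. Taking $\lambda=2^{-j-1}$ gives
$$\mathbb E[\Phi_j-\Phi_{j+1}]\le2^{j+2}(I_j+I_{j+1})+2^{1-j}(T_j+T_{j+1}).$$
Summing over $j$, we get $\mathbb E\gamma(X)-H(p)\le6\sum_{j=0}^L2^j(I_j+4^{-j}T_j)$. The term $j=L$ of the sum is at most $2^{-L}n\log k$. Optimize over $V_0,\dots,V_{L-1}$ and let $L\to\infty$. ∎

## IV. Lower bounds on the slack

To bound $\Delta$ from below we need couplings that collect more noise than $H(p)$. Sampling the variables one at a time, each by its own exponential race, collects exactly $H(p)$. We improve on this in two steps. The first captures $N(p)$, and the second supplies the weight $u^{-3/2}$.

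### A. Simultaneous races

Regard each $\xi_i(a)$ as a budget. At time $t$, each unassigned variable $i$ spends budget $a$ at rate $M_i(t)(a)$, where $M_i(t)$ is its conditional law under $p$ given the values assigned so far. When some budget $(i,a)$ runs out, we set $X_i=a$ and record the time $t_i$. This is an instance of the total hazard construction [22].

Suppose $r$ variables remain. By Lemma 1, the next assignment occurs after an exponential time of rate $r$, at a uniformly chosen variable, and its label has the correct conditional law. The remaining budgets of the unassigned variables are again independent standard exponentials. Hence $X\sim p$, and $t_1,\dots,t_n$ are independent standard exponentials, independent of $X$.

Extend $M_i(t)$ to all $t$ as the law of $X_i$ given $\{X_j:j\ne i,\ t_j\le t\}$. This is a martingale, independent of $t_i$. Write $\bar M_i(t)=\frac1t\int_0^tM_i(s)\,ds$.

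**Theorem 3.** *This coupling satisfies*
$$\mathbb E\gamma(X)=H(p)+\sum_i\int_0^\infty e^{-t}\,\mathbb ED\big(M_i(t)\,\|\,\bar M_i(t)\big)\,dt .$$

*Proof.* The exhausted budget is $\xi_i(X_i)=t_i\,\bar M_i(t_i)(X_i)$. Since $\mathbb E\log t_i=-c_0$, we get $\mathbb E\gamma_i(X_i)=-\mathbb E\log\bar M_i(t_i)(X_i)$. Given $t_i=t$ and the earlier assignments, $X_i$ has law $M_i(t)$. Therefore
$$\mathbb E\gamma_i(X_i)=\int_0^\infty e^{-t}\,\mathbb E\big[H(M_i(t))+D(M_i(t)\|\bar M_i(t))\big]\,dt .$$
By (3), $\sum_i\mathbb EH(M_i(t))=h'(1-e^{-t})$. Its integral against $e^{-t}$ is $h(1)=H(p)$. ∎

So any movement of the conditional marginals produces slack. Martingale expressions for a deficit play a similar role in the stability theory of Gaussian inequalities [23], [24]. The next lemma, proved in the Appendix, removes the time average.

**Lemma 4.** *For a bounded nonnegative martingale $m_t$ with time average $\bar m_t$,*
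$$\mathbb E(\sqrt{m_t}-\sqrt{m_{t/2}})^2\le36\,\mathbb E(\sqrt{m_t}-\sqrt{\bar m_t})^2 .$$

**Corollary 2.** $N(p)\le36\kappa\,\Delta(p)+\epsilon$.

*Proof.* The martingale property gives $\sum_i\mathbb ED(M_i(t)\|M_i(t/2))=h'(1-e^{-t/2})-h'(1-e^{-t})$. The integral of this against $e^{-t}$ is $\int_0^1(1-2u)h'(u)\,du=N(p)$. By Lemmas 2 and 4, the same sum is at most $36\kappa\sum_i\mathbb ED(M_i(t)\|\bar M_i(t))+\epsilon$. Now apply Theorem 3. ∎

### B. Planted perturbations

Following the strategy of Zadik [8], we plant a signal in the noise and compare the optimal coupling with a Bayes estimator. Here the signal is a latent variable, and it must be planted at no cost when the variables are independent. We achieve this by shortening the duration of each race while keeping its winner and its leftover budgets.

Fix a finite-valued $W$ jointly distributed with $X$. Let $M_i$ now denote the law of $X_i$ given $W$, and put
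$$\delta=I(X;W)+\mathrm{TC}(X\mid W).$$
Take $\xi$ independent of $(X,W)$. Set $\tau_i=\tau_{M_i}(\xi_i)$ and $R_i=\xi_i-\tau_iM_i$. For $0\le s\le1$ define
$$Y_i^s=R_i+\frac{\tau_i}{1+s}M_i=\frac{\xi_i+sR_i}{1+s}.$$
Let $\mu$ be the law of a vector of independent standard exponentials. By Lemma 1, given $W$ the vectors $Y_i^s$ are independent with laws $\nu_{s,M_i}$, where
$$\nu_{s,m}(dy)=(1+s)e^{-s\tau_m(y)}\mu(dy).$$

We need two facts about this channel, both proved in the Appendix. Define the loss $\ell_m(y,a)=1-\tau_m(y)m(a)/y(a)\in[0,1]$, which vanishes when $a$ wins the race with rates $m$.

**Lemma 5.** *Let $m,m'$ be probability vectors.*

*(i) For $0\le s\le1$, $D(\nu_{s,m}\|\nu_{s,m'})\le16s^2d^2(m,m')$.*

*(ii) We have*
$$\int\min_a\big\{e^{-\tau_m(y)}\ell_m(y,a)+e^{-\tau_{m'}(y)}\ell_{m'}(y,a)\big\}\,\mu(dy)\ge\frac{d^2(m,m')}{72}.$$

The law of $X_i$ given $Y^s$ is $\hat M_i^s=\mathbb E[M_i\mid Y^s]$. Define the estimation error and the information
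$$\mathcal E(s)=\sum_i\mathbb Ed^2(M_i,\hat M_i^s),\qquad J(s)=I(W;Y^s).$$

**Theorem 4.** *We have*
$$\frac1{64}\sum_{j\ge0}2^jJ(2^{-j})\le\sum_{j\ge0}2^{-j}\mathcal E(2^{-j})\le288\,(\Delta(p)+\delta).$$

*Proof.* Define
$$\Psi(s)=\sup\,\mathbb E\sum_i\big[-\log\big((1+s)Y_i^s(X_i')\big)-c_0\big],$$
where the supremum is over couplings of $X'\sim p$ with $Y^s$. Each such coupling can be realized by generating $X'$ from $Y^s$ with fresh randomness. Conversely, any $X'\sim p$ defined jointly with $(W,\xi)$ is admissible for all $s$. Thus $\Psi(0)=U(p)$, and $\Psi$ is nonincreasing because $R_i\ge0$. The rest of the proof has three steps.

*Step 1: the endpoint.* Given $W=w$, run the coupling of Theorem 3 for $p(\cdot\mid w)$ with the budgets $\xi$. The result $X'$ satisfies $(X',W)\sim(X,W)$ and $\mathbb E\gamma(X')\ge H(X\mid W)$. At the label $a=X_i'$,
$$\log\frac{\xi_i(a)+R_i(a)}{\xi_i(a)}\le\frac{R_i(a)}{\xi_i(a)}=1-\frac{\tau_iM_i(a)}{\xi_i(a)}\le\log\frac{\xi_i(a)}{\tau_iM_i(a)}.$$
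The right side, summed over $i$, has expectation $\sum_iH(X_i\mid W)-\mathbb E\gamma(X')\le\mathrm{TC}(X\mid W)$. Hence
$$\Psi(1)\ge H(X\mid W)-\mathrm{TC}(X\mid W)=H(p)-\delta.\tag{7}$$

*Step 2: halving the signal.* Let $X'$ be within $\eta$ of optimal for $\Psi(s)$, generated from $Y^s$ and fresh randomness. Use the same $X'$ at $s/2$. The map $s\mapsto\log(\xi_i(a)+sR_i(a))$ is concave, with derivative
$$\frac{R_i(a)}{(1+s)Y_i^s(a)}=\frac{\ell_{M_i}(Y_i^s,a)}{1+s},$$
where we used $\tau_{M_i}(Y_i^s)=\tau_i/(1+s)$. Therefore
$$\Psi(s/2)\ge\Psi(s)-\eta+\frac s2\sum_i\frac{\mathbb E\,\ell_{M_i}(Y_i^s,X_i')}{1+s}.\tag{8}$$

Fix $i$, and condition on $Y_{-i}^s$ and the fresh randomness. Then $X_i'=a(Y_i^s)$ for a fixed function $a(\cdot)$. The vector $M_i$ has some conditional law $\pi$, and given $M_i=m$ the vector $Y_i^s$ still has law $\nu_{s,m}$. The conditional value of the $i$th summand in (8) is thus
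$$\iint e^{-s\tau_m(y)}\ell_m(y,a(y))\,\mu(dy)\,\pi(dm)\ge\frac1{144}\iint d^2(m,m')\,\pi(dm)\,\pi(dm').$$
To get this inequality, average the left side over two independent draws from $\pi$, and use $s\le1$ and Lemma 5(ii).

The last double integral is twice the conditional variance of the vector $\sqrt{M_i}$. Its expectation can only decrease if we also condition on $Y_i^s$. After doing so, convexity of $d^2$ in $m'$ shows that this expectation is at least $\mathbb Ed^2(M_i,\hat M_i^s)$. Letting $\eta\to0$, we obtain
$$\Psi(s/2)\ge\Psi(s)+s\,\mathcal E(s)/288 .$$
Summing over $s=2^{-j}$ and using (7) proves the second inequality of the theorem.

*Step 3: information.* This step is a coarse substitute for the I-MMSE formula [25]; compare [9], [10]. Let $\tilde Y$ be a copy of $Y^{s/2}$ that is independent of $Y^s$ given $W$. The chain rule gives $J(s)\le J(s/2)+I(W;Y^s\mid\tilde Y)$. Mutual information is at most the mean divergence to any reference law, so Lemma 5(i) gives
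$$I(W;Y^s\mid\tilde Y)\le\sum_i\mathbb ED\big(\nu_{s,M_i}\,\big\|\,\nu_{s,\mathbb E[M_i\mid\tilde Y]}\big)\le16s^2\mathcal E(s/2).$$
A fixed reference law similarly gives $J(s)\le32ns^2$, which tends to $0$ with $s$. Hence $J(2^{-j})\le64\sum_{l>j}4^{-l}\mathcal E(2^{-l})$. Multiplying by $2^j$ and summing proves the first inequality. ∎

### C. The characterization

The planted perturbations are themselves latent variables, so they can be substituted into $K(u)$.

**Theorem 5.** *There is a universal constant $C$ such that the following hold for all $n$, $k$ and $p$.*

*(a) $\Delta(p)\le162\,\Lambda(p)$.*

*(b) If $p$ is $b$-soft, then $\Lambda(p)\le C\,(2+\log(1/b))^{3/2}\,\Delta(p)$.*

*(c) In general, $\Lambda(p)\le C\,\Delta(p)\log^{3/2}\!\big(enk/\Delta(p)\big)$, where the right side is $0$ if $\Delta(p)=0$.*

*Proof.* Part (a) is Theorem 2 with Corollary 1. For the other parts take $W$ from (5). By Corollary 2,
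$$\delta\le360\kappa\Delta+10\epsilon.\tag{9}$$
Since $X$, $W$, $Y^s$ form a Markov chain, we have $I(X;Y^s)\le J(s)$ and $H(X\mid Y^s)\ge H(X\mid W)$. We claim that
$$\mathrm{TC}(X\mid Y^s)\le\delta+\sum_i\mathbb ED(M_i\|\hat M_i^s)\le\delta+\epsilon+2\kappa\big(\mathcal E(s)+J(s)\big).\tag{10}$$
The first inequality holds because $\mathbb ED(M_i\|\hat M_i^s)=H(X_i\mid Y^s)-H(X_i\mid W)$. If $p$ is not $b$-soft, the second follows from Lemma 2(ii).

If $p$ is $b$-soft, let $Q_i=\mathbb E[\,p(\cdot\mid X_1,\dots,X_{i-1})\mid Y^s]$, a probability vector on $\mathcal X_i$ with $Q_i\ge b$. Joint convexity of $D$ and the chain rule give
$$\sum_i\mathbb ED(\hat M_i^s\|Q_i)\le\sum_iI(X_i;Y^s\mid X_1,\dots,X_{i-1})\le J(s).$$
The conditional mean $\hat M_i^s$ minimizes $\mathbb ED(M_i\|\cdot)$ among functions of $Y^s$. So Lemma 2(i) gives
$$\mathbb ED(M_i\|\hat M_i^s)\le\kappa\,\mathbb Ed^2(M_i,Q_i)\le2\kappa\,\mathbb E\big[d^2(M_i,\hat M_i^s)+D(\hat M_i^s\|Q_i)\big],$$
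and (10) follows.

Choose $j_0\ge1$ with $\kappa\le4^{j_0}<4\kappa$. For $j<j_0$, the choice $V=W$ gives $K(4^{-j})\le\delta$. For $j=j_0+l$ with $l\ge0$, the choice $V=Y^{2^{-l}}$ and (10) give
$$K(4^{-j})\le3J(2^{-l})+2\cdot4^{-l}\mathcal E(2^{-l})+4^{-j}(\delta+\epsilon).$$
Multiply by $2^j$ and sum. Theorem 4 yields $\Lambda^*\le C\sqrt\kappa\,(\Delta+\delta)+\epsilon$. By (9) and Corollary 1,
$$\Lambda\le C\sqrt\kappa\,(\kappa\Delta+\epsilon).$$

This proves (b). For (c) with $\Delta>0$, take $\sqrt b=\Delta/(nk)<1$, so that $\epsilon\le\Delta$ and $\kappa=2\log(enk/\Delta)$. If $\Delta=0$, let $b\to0$. ∎

## V. Applications and examples

### A. When the bound is nearly tight

**Corollary 3.** *Let $\delta_0=360\kappa\Delta(p)+10\epsilon$. Then $p$ has a mixture representation with $I(X;W)+\mathrm{TC}(X\mid W)\le\delta_0$, and some product distribution $q$ satisfies*
$$\sum_x\sqrt{p(x)q(x)}\ge e^{-\delta_0/2}.$$
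*In particular, $U(p)=H(p)$ only for product distributions.*

*Proof.* The first claim is (9). Let $p_w=p(\cdot\mid W=w)$, and let $q_w$ be the product of its marginals. The average of $D(p_w\|p)+D(p_w\|q_w)$ over $w$ equals $I(X;W)+\mathrm{TC}(X\mid W)$, so some $w$ has value at most $\delta_0$. By Jensen's inequality this value is at least $-2\log\sum_x\sqrt{p(x)q_w(x)}$. If $\Delta=0$, let $b\to0$ and use that the set of product distributions is closed. ∎

### B. The running time of perturb-max sampling

Let $p_\theta=e^\theta/Z(\theta)$ be a Gibbs distribution. The sampler of [1, Theorem 3] accepts with probability $e^{-G(\theta)}$, where
$$G(\theta)=\mathbb E\max_x\{\theta(x)+\gamma(x)\}-\log Z(\theta).$$
By (1), the expected maximum equals $\sup_q\{\mathbb E_q\theta+U(q)\}$. Hence
$$G(\theta)=\sup_q\{\Delta(q)-D(q\|p_\theta)\}\ge\Delta(p_\theta).$$
At the optimal $q$ this is the identity of [5]. Our lower bounds therefore apply to the running time. For example, if $p_\theta$ is $b$-soft and the sampler needs $T$ attempts on average, then Corollary 3 gives a product distribution $q$ with $\sum_x\sqrt{p_\theta(x)q(x)}\ge T^{-180\kappa}$.

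For spin glasses we can identify the order of the exponent.

**Corollary 4.** *Let $\theta(x)=\sum_i\theta_ix_i+\sum_{ij\in E}\theta_{ij}x_ix_j$ on $\{-1,1\}^n$. Suppose the graph has maximum degree at most $r$ and all parameters lie in $[-B,B]$. Then, for a constant $c(r,B)>0$,*
$$c(r,B)\sum_{ij\in E}\theta_{ij}^2\le\Delta(p_\theta)\le G(\theta)\le4r\sum_{ij\in E}\theta_{ij}^2 .$$

*Proof.* The distribution is $b$-soft with $b=(1+e^{2(r+1)B})^{-1}$. Fix an edge $ij$ and condition on all other spins. The law of $(X_i,X_j)$ is then a $2\times2$ table with entries at least $b^2$ and cross ratio $e^{4\theta_{ij}}$. Each entry differs from the product of the marginals by the absolute determinant of the table, which is at least $4b^4|\theta_{ij}|$. Pinsker's inequality gives $I(X_i;X_j\mid X_{-ij})\ge128b^8\theta_{ij}^2$.

With probability at least $u^{r-1}$, the set $S_u$ contains all neighbors of $i$ other than $j$. The Markov property then gives $I(X_i;X_j\mid X_{S_u\setminus\{i,j\}})\ge I(X_i;X_j\mid X_{-ij})$. By (3) and (4),
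$$N(p_\theta)\ge\frac{256\,b^8}{(r+1)(r+2)}\sum_{ij\in E}\theta_{ij}^2 .$$
Corollary 2 gives the lower bound.

For the upper bound, let $y_i$ maximize $\theta_iy_i+\gamma_i(y_i)$. The law $q$ of $y$ is a product, so $\mathbb E[\theta(y)+\gamma(y)]=\mathbb E_q\theta+H(q)\le\log Z$. Put $a_i=\sum_j|\theta_{ij}|$. The objective at $x^\gamma$ exceeds that at $y$ by at most $2\sum_ia_i\mathbf 1\{x_i^\gamma\ne y_i\}$.

If $x_i^\gamma\ne y_i$, then $|2\theta_i+\gamma_i(1)-\gamma_i(-1)|\le2a_i$, since otherwise flipping spin $i$ would improve $x^\gamma$. This event has probability at most $a_i$, because the logistic density is at most $\frac14$. Thus $G\le2\sum_ia_i^2\le4r\sum_{ij\in E}\theta_{ij}^2$. ∎

The experiments in [1] suggested a sub-exponential running time on grids with bounded fields and couplings drawn from a fixed interval. Corollary 4 shows that asymptotically the expected number of attempts on these grids is $e^{\Theta(n)}$.

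### C. Two examples

*The weight $u^{-3/2}$ matters.* Let $W$ be a fair bit, and let each $X_i$ be a copy of $W$ flipped independently with probability $\frac14$. This distribution is $\frac14$-soft, and $\sigma(u)=\mathbb E\,I(W;X_{S_u})-uI(W;X)$. Hence
$$(1-(1-u)^n)\,I(W;X_1)-u\log2\le\sigma(u)\le\min\{1,nu\}\log2 .$$
Theorem 5 gives $\Delta=\Theta(\sqrt n)$. The total correlation is $\Theta(n)$ and $N(p)$ is $O(1)$, so neither has the order of the slack.

*A logarithmic loss is necessary.* Let $X_1=X_2$ be a Bernoulli variable of mean $\varepsilon$. Then $\sigma(u)=u(1-u)H(p)$, so $\Lambda=\frac43H(p)$, and $H(p)\ge\varepsilon\log(1/\varepsilon)$. With the logistic variables $L_i=\gamma_i(1)-\gamma_i(0)$, every $t>0$ gives
$$U(p)\le t\varepsilon+\mathbb E(L_1+L_2-t)_+=t\varepsilon+\int_0^\infty\frac{dy}{(e^t+y)(1+y)}=t\varepsilon+\frac t{e^t-1}.$$
Taking $e^t=\varepsilon^{-1}\log(1/\varepsilon)$ yields $\Delta\le\varepsilon\log\log(1/\varepsilon)+O(\varepsilon)$. So the exponent $3/2$ in Theorem 5(c) cannot be replaced by any number below $1$.

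## VI. Conclusions

The slack in the perturb-max entropy bound is a measure of dependence, and its order can be read from the entropies of random subsets. Equivalently, it is the cost, summed over scales, of representing the distribution as a mixture of nearly independent systems. For soft distributions this description is accurate up to dimension-free constants, whether the slack is close to zero or linear in $n$.

Two questions remain. The best exponent of the logarithm in Theorem 5(c) lies between $1$ and $3/2$, and we have not determined it. It is also open whether a modified functional describes the slack up to universal constants when some labels are very rare.

## Appendix

### Proof of Lemma 4

Write $\mathbb E'$ for conditional expectation at time $t/2$. Let $z=m_t/m_{t/2}$, with $z=1$ when $m_{t/2}=0$, so that $\mathbb E'z=1$. Put
$$v=\mathbb E'\frac{(z-1)^2}{z+1}\le2,\qquad f=\frac{z-1}{z+1}+\frac v2\ge-1 .$$
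The identity $2\frac{z-1}{z+1}=(z-1)-\frac{(z-1)^2}{z+1}$ gives $\mathbb E'f=0$. Direct calculation then gives $\mathbb E'[fz]=v$ and $\mathbb E'[f^2(z+1)]=v+v^2/2\le2v$.

Let $A=\mathbb E[m_{t/2}\,v]$. Since $(\sqrt z-1)^2\le(z-1)^2/(z+1)$, the left side of the lemma is at most $A$. Also $\mathbb E[f^2m_t]\le2A$.

For $s\le t/2$ we have $\mathbb E[f(m_t-m_s)]=A$. For $t/2<s\le t$, the variable $f$ is a nondecreasing function of $m_t$ given the past at time $s$, so $\mathbb E[f(m_t-m_s)]\ge0$. Put $w=\sqrt{m_t}-\sqrt{\bar m_t}$ and $B=\mathbb Ew^2$. Averaging over $s$ and applying the Cauchy–Schwarz inequality,
$$\frac A2\le\mathbb E[f(m_t-\bar m_t)]=\mathbb E[2f\sqrt{m_t}\,w-fw^2]\le2\sqrt{2AB}+B\le\frac A4+9B .$$
Hence $A\le36B$. ∎

### Proof of Lemma 5

Write $\tau=\tau_m(y)$ and $\tau'=\tau_{m'}(y)$, with $y\sim\mu$.

*(i)* The sum of the divergences in the two directions is
$$s(1+s)\,\mathbb E\big[(e^{-s\tau}-e^{-s\tau'})(\tau'-\tau)\big]\le2s^2\,\mathbb E(\tau-\tau')^2 .$$
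For $0<r<t$, memorylessness and a union bound give $\mathbb P(\tau>t,\ \tau'\le r)\le e^{-t}\sum_a(rm'(a)-tm(a))_+$. Therefore
$$\mathbb E(\tau-\tau')_+^2=2\iint_{0<r<t}\mathbb P(\tau>t,\ \tau'\le r)\,dr\,dt\le2\sum_{a:\,m'(a)>m(a)}\frac{(m'(a)-m(a))^2}{m'(a)} .$$
Each fraction is at most $4(\sqrt{m'(a)}-\sqrt{m(a)})^2$. Adding the symmetric bound gives $\mathbb E(\tau-\tau')^2\le8d^2(m,m')$, which proves (i).

*(ii)* Put $w(a)=m(a)+m'(a)$, and $\eta(a)=m(a)/w(a)$ when $w(a)>0$. Fix labels $a_1,a_2$ whose values $\eta_j=\eta(a_j)$ satisfy $\eta_1>\eta_2$. Change variables by
$$y(a_1)=\rho(1-v)m(a_1),\qquad y(a_2)=\rho v\,m'(a_2),\qquad\rho>0,\ 0<v<1 .$$
The Jacobian is $m(a_1)m'(a_2)\rho$. Consider the event that $\eta_2<v<\eta_1$ and
$$y(a)>2\rho\,[(1-v)m(a)+vm'(a)]\quad\text{for all }a\ne a_1,a_2 .$$
On this event $\tau=\rho(1-v)$ is attained only at $a_1$, and $\tau'=\rho v$ only at $a_2$. So the events for different pairs are disjoint. Integrating out the other labels, the density of $(\rho,v)$ on the event is at least $m(a_1)m'(a_2)\rho e^{-2\rho}$.

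On the event, every label incurs a loss:
$$\ell_{m'}(y,a_1)=\frac{\eta_1-v}{(1-v)\eta_1},\qquad\ell_m(y,a_2)=\frac{v-\eta_2}{v(1-\eta_2)},\qquad\ell_m(y,a)\ge\frac12\quad(a\ne a_1,a_2).$$
Each of these is at least
$$g(v)=\frac{\min\{\eta_1-v,\ v-\eta_2\}}{\eta_1(1-\eta_2)},$$
where $g\le\frac12$ because $\eta_1-\eta_2\le\eta_1(1-\eta_2)$. Both weights $e^{-\tau}$ and $e^{-\tau'}$ are at least $e^{-\rho}$. The pair therefore contributes at least
$$m(a_1)m'(a_2)\int_0^\infty\rho e^{-3\rho}d\rho\int_{\eta_2}^{\eta_1}g(v)\,dv=\frac{w(a_1)w(a_2)(\eta_1-\eta_2)^2}{36}.$$
The weights $w$ sum to $2$, and the $w$-weighted mean of $\eta$ is $\frac12$. Summing over pairs gives
$$\frac1{18}\sum_aw(a)\big(\eta(a)-\tfrac12\big)^2=\frac1{72}\sum_a\frac{(m(a)-m'(a))^2}{m(a)+m'(a)}\ge\frac{d^2(m,m')}{72},$$
where the sums run over labels with $w(a)>0$. ∎

## References

[1] T. Hazan, F. Orabona, A. D. Sarwate, S. Maji and T. Jaakkola, "High dimensional inference with random maximum a-posteriori perturbations," arXiv:1602.03571.

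[2] G. Papandreou and A. Yuille, "Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models," ICCV, 2011.

[3] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," ICML, 2012.

[4] A. Barvinok and A. Samorodnitsky, "Random weighting, asymptotic counting, and inverse isoperimetry," arXiv:math/0302177.

[5] M. Balog, N. Tripuraneni, Z. Ghahramani and A. Weller, "Lost relatives of the Gumbel trick," ICML, 2017.

[6] T. Shpakova and F. Bach, "Parameter learning for log-supermodular distributions," NIPS, 2016.

[7] J. Liu, "Simple and sharp generalization bounds via lifting," arXiv:2508.18682.

[8] I. Zadik, "A Bayesian proof and interpretation of Talagrand's majorizing measure theorem," arXiv:2605.30321.

[9] R. Pathak and N. Zhivotovskiy, "A remark on the majorizing measures theorem for general processes," arXiv:2606.03973.

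[10] J. Liu and I. Zadik, "A Bayesian proof of the Bernoulli theorem," arXiv:2608.11031.

[11] X. Hu, H. Wang and X. Wu, "Majorizing measures for canonical processes with log-concave tails," arXiv:2609.13959.

[12] J. Liu, "Two-sided bounds for entropic optimal transport via a rate-distortion integral," arXiv:2604.14061.

[13] K. Chiong, A. Galichon and M. Shum, "Duality in dynamic discrete-choice models," *Quantitative Economics*, 2016.

[14] G. Tononi, O. Sporns and G. Edelman, "A measure for brain complexity: Relating functional segregation and integration in the nervous system," *Proc. Natl. Acad. Sci.*, 1994.

[15] J. Buzzi and L. Zambotti, "A probabilistic study of neural complexity," arXiv:0908.1006.

[16] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, 1998.

[17] M. Gastpar and E. Sula, "Common information components analysis," arXiv:2002.00779.

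[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[19] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," SODA, 2012.

[20] T. Austin, "Multi-variate correlation and mixtures of product measures," arXiv:1809.10272.

[21] A. Asadi, E. Abbe and S. Verdú, "Chaining mutual information and tightening generalization bounds," NeurIPS, 2018.

[22] I. Norros, "A compensator representation of multivariate life length distributions, with applications," *Scand. J. Statist.*, 1986.

[23] R. Eldan, J. Lehec and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

[24] D. Mikulincer, "Stability of Talagrand's Gaussian transport-entropy inequality via the Föllmer process," *Israel J. Math.*, 2021.

[25] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.
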